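# ON THE RANGE OF CONVERGENCE AND THE SPEED OF HIGHER-ORDER CONTINUOUS GRADIENT-TYPE METHODS FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract*

We consider continuous gradient projection methods with constant coefficients for quasi-variational inequalities with a moving set and a $\mu$-strongly monotone, $L$-Lipschitz operator. For the second-order method we find the exact bound on the variation rate of the set below which some step size guarantees convergence. We also find the exact bound on the step size when the set is fixed or moves slowly enough. We then prove that raising the order gives no acceleration. If a method of any order converges exponentially, from all initial data, on all smooth strongly convex constrained problems, then its rate, measured in its own time scale, is at most an absolute constant times $\mu/L$. Without constraints, the second-order method is known to reach the order $\sqrt{\mu/L}$.

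*Key words: continuous method, higher-order method, quasi-variational inequalities, acceleration*

## 1. INTRODUCTION

Continuous gradient projection methods of second and higher order were developed for constrained minimization by Antipin [1] and Nedić [12]. Jaćimović and Mijajlović [9] carried the second-order method over to quasi-variational inequalities (see also [2]). The order is raised in the hope of faster convergence on ill-conditioned problems, as with the heavy ball without constraints. Here we ask when the second-order method converges, and whether this hope is justified for any order.

Let $H$ be a real Hilbert space and $\pi_C$ the projection onto a closed convex set $C$. We fix $0<\mu<L$ and assume that $F:H\to H$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{1.1}$$

The feasible set is a translate of a nonempty closed convex set $K$:

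$$C(x)=c(x)+K,\qquad \|c(x)-c(y)\|\le l\|x-y\|. \tag{1.2}$$

We look for a point $x_*$ with

$$x_*\in C(x_*),\qquad \langle F(x_*),y-x_*\rangle\ge0\quad\forall y\in C(x_*). \tag{1.3}$$

Let $\mathcal M(l)$ be the class of all such problems, in all Hilbert spaces, and $\mathcal P(l)$ the subclass in which $F=\nabla f$ is potential. The value $l=0$ corresponds to a fixed set.

The methods in question have the form

$$p(d/dt)\,x=\pi_{C(x)}(x-\lambda F(x)), \tag{1.4}$$

where $\lambda>0$ and $p$ is a real polynomial of positive degree with $p(0)=1$. The second-order method is

$$\beta x''+x'+x=\pi_{C(x)}(x-\lambda F(x)),\qquad\beta>0. \tag{1.5}$$

A method *converges on a class* if, for every problem of the class and all initial data, $x(t)$ tends to a solution.

Sufficient conditions for the convergence of (1.5) and related systems are given in [2, 8, 9, 15]. For a fixed set and a convex potential, the arguments of [1, 3, 5] need strong damping; the condition in [5] is $\beta<1-\lambda L/4$. Weak damping with a small step is treated in [6]. Attouch and Maingé [4] found the sharp damping condition for equations with a cocoercive operator, but the operator $x-\pi_{C(x)}(x-\lambda F(x))$ need not even be monotone. Goujaud, Taylor and Dieuleveut [7] proved that the iterative heavy ball method does not accelerate. Its continuous version without constraints does accelerate [17].

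We prove the following.

* For given $\beta$, some step size makes (1.5) converge on $\mathcal M(l)$ if and only if $l<\min\{\mu/L,l_\beta\}$, where
$$l_\beta=1\ \text{ for }\beta\le\tfrac12,\qquad l_\beta=\frac{\sqrt{4\beta-1}}{2\beta}\ \text{ for }\beta>\tfrac12 .$$
For $\mathcal P(l)$, the number $\mu/L$ is replaced by $2\sqrt{\mu L}/(L+\mu)$ (Theorem 2).
* For given $\beta$ and $\lambda$, the method converges on $\mathcal M(l)$ for all small $l$ if and only if $\beta\lambda(L^2-\mu^2)<\mu$ (Theorem 3).
* For potential operators and small $l$, it converges if $\lambda L<\max\{1/\beta,2/\sqrt\beta\}$. This bound is sharp up to an absolute factor when $L/\mu$ exceeds an absolute constant (Theorem 4).
* After normalization of time, no method (1.4) has a worst-case rate on $\mathcal P(0)$ that exceeds the rate of the first-order method by more than an absolute factor. The factor does not depend on the order (Theorem 5).

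The convergence proofs use multipliers of Popov and Zames–Falb type [18] and the continuation argument of [10]. Building a counterexample from the distance to the convex hull of a symmetric orbit is an idea of [7]. When neither $\lambda$ nor $l$ is small, we do not determine the exact region of convergence. Theorem 5 does not cover time-dependent coefficients. Nor does it cover methods with derivatives inside the projection, some of which do accelerate [14].

## 2. SECOND-ORDER GRADIENT-TYPE METHOD

To treat the two classes together, we put

$$l_*=\frac\mu L,\quad \nu=\frac{L^2}\mu\quad\text{for }\mathcal M;\qquad l_*=\frac{2\sqrt{\mu L}}{L+\mu},\quad\nu=\frac{L+\mu}2\quad\text{for }\mathcal P.$$

In both cases, the standard estimate for a gradient step shows that $I-F/\nu$ is Lipschitz with constant $\sqrt{1-l_*^2}$. The next theorem is due to Nesterov and Scrimali [13] and Wachsmuth [16]. We include a short proof because it is used in Section 5.

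**Theorem 1.** *If $l<l_*$, every problem of the class has a unique solution. If $l\ge l_*$, some problem of the class has none.*

*Proof.* Let $e=I-F/\nu$. The solutions are the fixed points of

$$T=c+\pi_K\circ(e-c)=\tfrac12(e+c)+\tfrac12(2\pi_K-I)\circ(e-c).$$

Since $2\pi_K-I$ is nonexpansive, the parallelogram law shows that $T$ is Lipschitz with constant $\sqrt{1-l_*^2+l^2}$. This gives the first claim.

For the second, take a linear $F$ on $\mathbb R^2$ and a unit vector $x_0$ with $\langle Fx_0,x_0\rangle=l_*\|Fx_0\|$. For $\mathcal M$, use $L$ times the rotation through $\arccos(\mu/L)$. For $\mathcal P$, use $\operatorname{diag}(\mu,L)$ with $x_0$ parallel to $(\sqrt L,\sqrt\mu)$. Put $n=Fx_0/\|Fx_0\|$, $K=n^\perp$ and $c(x)=l_*\langle x,x_0\rangle n$. Then $x\in C(x)$ only for $x\in\mathbb Rx_0$, and there $Fx\perp K$. After a nonzero vector of $K$ is added to $F$, no solution exists. ∎

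Suppose that $l<l_*$, and put $z_*=x_*-c(x_*)-\lambda F(x_*)$ and $\Pi(z)=\pi_K(z_*+z)-\pi_K(z_*)$. Move the origin to $x_*$ and subtract from $c$ and $F$ their values at $x_*$. Then (1.5) becomes

$$\beta x''+x'+x=c(x)+\Pi\big(x-c(x)-\lambda F(x)\big),\qquad c(0)=F(0)=0. \tag{2.1}$$

The map $\Pi$ is *proximal*: it is 1-Lipschitz, vanishes at $0$, and is the gradient of a convex function $\varphi$ with $\varphi(0)=0$. Such maps are firmly nonexpansive. We study (2.1) for all proximal $\Pi$ and write $w=(x,x')$.

**Lemma 1.** *Let $V$ be $\Lambda$-Lipschitz with $V(0)=0$, and let all solutions of $w'=V(w)$ satisfy $\|w(t)\|\le Ne^{-rt}\|w(0)\|$, where $r>0$. Then there is $\eta>0$ such that every $C^1$ curve with $\|w'-V(w)\|\le\eta\|w\|$ satisfies an estimate of the same kind. The number $\eta$ and the new constants depend only on $\Lambda,N,r$.*

*Proof.* Choose $t_0$ with $Ne^{-rt_0}\le1/4$. By Gronwall's inequality, at time $t_0$ the curve is within $\eta t_0e^{(\Lambda+\eta)t_0}\|w(0)\|$ of the solution with the same initial value. For small $\eta$ this gives $\|w(t_0)\|\le\|w(0)\|/2$, and we iterate. ∎

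**Lemma 2.** *Fix $F$ and $l$. Suppose that, for all proximal $\Pi$ and all $l$-Lipschitz $c$, every solution of (2.1) with exponentially decaying $w$ satisfies*

$$\int_0^\infty\|x\|^2dt\le N\|w(0)\|^2. \tag{2.2}$$

*Then all solutions of these equations decay exponentially, with constants depending only on $N,\beta,\lambda,L,l$.*

*Proof.* The equation gives $\|\beta x''+x'\|=O(\|x\|)$ and $\|w'\|\le\Lambda\|w\|$. For a decaying solution, (2.2), Young's inequality and a shift of time therefore give

$$J(t):=\int_t^\infty\|w\|^2\le N_1\|w(t)\|^2=-N_1J'(t).$$

Also $\|w(t)\|^2\le2\Lambda J(t)$, so

$$\|w(t)\|^2\le2\Lambda N_1e^{-t/N_1}\|w(0)\|^2. \tag{2.3}$$

Now replace $(c,\Pi)$ by $(\theta c,\theta\Pi)$, $0\le\theta\le1$. For $\theta=0$ all solutions decay exponentially. If this holds for some $\theta$, then all solutions for that $\theta$ obey (2.3). Passing from $\theta$ to $\theta'$ changes the right side of (2.1) by $O(|\theta-\theta'|\,\|x\|)$. By Lemma 1, decay extends to all $\theta'$ within a distance of $\theta$ that does not depend on $\theta$. We reach $\theta=1$ in finitely many steps. ∎

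It remains to obtain (2.2). Let $x$ be a solution with exponentially decaying $w$. Fix a smooth function $\chi$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, and put

$$\tilde x=\chi x,\qquad u=\beta\tilde x''+\tilde x'+\tilde x-c(\tilde x),\qquad v=\beta\tilde x''+\tilde x'+\lambda F(\tilde x).$$

The function $x''$ is locally Lipschitz, and $\|x''\|+\|x'''\|=O(\|w\|)$ almost everywhere. Hence $u,v\in W^{1,2}(\mathbb R;H)$. Let $X,\hat u,\hat v$ be the unitary Fourier transforms of $\tilde x,u,v$, with values in the complexification of $H$.

A *multiplier* is a function $M(\omega)=m_0+im_1\omega+m_2\omega^2$ with $m_0,m_2\ge0$ and $m_1\in\mathbb R$. A *weight* is a nonnegative linear combination of the functions $1$, $\omega^2$ and $\omega^2/(\gamma^2+\omega^2)$, $\gamma>0$.

**Lemma 3.** *(a) For every multiplier $M$,*

$$\int\operatorname{Re}\langle M\hat u,\hat v\rangle\,d\omega\le N\|w(0)\|^2,$$

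*where $N$ depends only on $M,\beta,\lambda,L,l$. The same holds with $u$ and $v$ interchanged.*

*(b) Let $e$ be $\rho$-Lipschitz with $e(0)=0$, and let $Y$ be the transform of $e(\tilde x)$. Then $\int A(\|Y\|^2-\rho^2\|X\|^2)\,d\omega\le0$ for every weight $A$.*

*Proof.* (a) By Plancherel's theorem, the integral equals

$$\int\big(m_0\langle u,v\rangle+m_1\langle u',v\rangle+m_2\langle u',v'\rangle\big)dt.$$

The part over $[0,1]$ is $O(\|w(0)\|^2)$. For $t\ge1$, equation (2.1) says that $u=\Pi(z)$ with $z=u-v$. Firm nonexpansiveness gives $\langle u,v\rangle\le0$ and, almost everywhere, $\langle u',v'\rangle\le0$. Moreover,

$$\langle u',v\rangle=\frac d{dt}\Big(\tfrac12\|u\|^2-\langle u,z\rangle+\varphi(z)\Big),$$

and the integral of this over $[1,\infty)$ is $O(\|w(0)\|^2)$. Interchanging $u$ and $v$ replaces $M$ by the multiplier $\bar M$.

(b) Integrate the squared Lipschitz inequality for values, for derivatives, and for increments over time $\tau$. This gives the claim for $A=1$, $\omega^2$ and $1-\cos\omega\tau$. Finally,

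$$\frac{\omega^2}{\gamma^2+\omega^2}=\gamma\int_0^\infty e^{-\gamma\tau}(1-\cos\omega\tau)\,d\tau.\qquad∎$$

Put $P_a=a+i\omega-\beta\omega^2$. Choose $\kappa>0$, and let $\rho$ be a Lipschitz constant of $\kappa I-\lambda F$. Let $(a,\rho_1)$ and $(b,\rho_2)$ be the pairs $(1,l)$ and $(\kappa,\rho)$, taken in either order. In the corresponding order, $\hat u$ and $\hat v$ are

$$U=P_aX-Y,\qquad V=P_bX-Z,$$

where $Y$ and $Z$ satisfy Lemma 3(b) with $\rho_1$ and $\rho_2$. For a multiplier $M$ and weights $A,B$, consider

$$\mathcal H=2\operatorname{Re}\langle MU,V\rangle+A(\|Y\|^2-\rho_1^2\|X\|^2)+B(\|Z\|^2-\rho_2^2\|X\|^2).$$

By Lemmas 2 and 3, *exponential convergence follows if $\mathcal H\ge\varepsilon\|X\|^2$ for all $\omega$, with a fixed $\varepsilon>0$.* Its constants are then uniform in $F$, $c$ and $\Pi$. Eliminating $Y$ and $V$, and writing $R=AP_a-\bar MP_b$, we get

$$\begin{aligned}\mathcal H={}&A\|U\|^2-2\operatorname{Re}\langle U,RX\rangle+A(|P_a|^2-\rho_1^2)\|X\|^2\\&-2\operatorname{Re}\langle MU,Z\rangle+B(\|Z\|^2-\rho_2^2\|X\|^2).\end{aligned} \tag{2.4}$$

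We also use the notation

$$h=\frac1{2\beta},\qquad y=\beta\omega^2,\qquad E=\max\{a-h,0\}-y.$$

Since $|P_a|^2=(a-y)^2+2hy$, we have

$$|P_a|^2=2ah-h^2+E^2\ \text{ if }a\ge h,\qquad |P_a|^2\ge a^2+E^2\ \text{ if }a\le h. \tag{2.5}$$

In particular, $|P_a|^2\ge\min_\omega|P_a|^2+E^2$ and $\min_\omega|P_1|=l_\beta$.

## 3. METHOD FOR SET C(x)=c(x)+K

We begin with a sufficient condition that involves all the parameters.

**Lemma 4.** *Suppose that $m=a-b\ge0$ and $d=\max\{\frac12,1-\beta a\}-\beta b>0$. Put*

$$\Phi(\omega)=\left|1+\frac{m(b+i\omega)}{b^2+d\omega^2}\right|.$$

*If*

$$\rho_1^2+\rho_2^2\,\Phi(\omega)^2<|P_a(\omega)|^2\qquad\forall\omega\in\mathbb R, \tag{3.1}$$

*then all solutions of (2.1) decay exponentially.*

*Proof.* Let $D=b^2+d\omega^2$ and take

$$A=D+my,\qquad M=D+m(b+i\omega)=A+mP_b,\qquad B=|M|^2/D=D\Phi^2.$$

Then $M$ is a multiplier and $A$ is a weight. So is $B$, because $0<d<1$ and

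$$B=D+2mb+m^2+m^2(1-d)\frac{\omega^2}{b^2+d\omega^2}.$$

Using $2hd=\max\{h,2h-a\}-b$, we obtain

$$R=m(A-|P_b|^2)=my\,(2hd+a+b-2h-y)=myE.$$

By (3.1) and (2.5), $\Delta:=|P_a|^2-\rho_1^2\ge E^2$. Hence $2|R|\,\|U\|\,\|X\|\le my(\|U\|^2+\Delta\|X\|^2)$. Now (2.4) gives

$$\begin{aligned}\mathcal H&\ge D\|U\|^2-2|M|\,\|U\|\,\|Z\|+B\|Z\|^2+(D\Delta-B\rho_2^2)\|X\|^2\\&\ge D(\Delta-\rho_2^2\Phi^2)\|X\|^2.\end{aligned}$$

The last coefficient is continuous and positive, and it tends to infinity with $|\omega|$. So it has a positive lower bound. ∎

**Theorem 2.** *Let $\beta>0$, and consider either of the classes $\mathcal M(l)$, $\mathcal P(l)$ with its constants $l_*,\nu$.*

*(a) There is a step $\lambda>0$ for which (1.5) converges on the class if and only if $l<\min\{l_*,l_\beta\}$. In that case it converges exponentially for all sufficiently small $\lambda$.*

*(b) If $2\beta(1+\lambda\nu)\le1$, the method converges exponentially for every $l<l_*$.*

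*Proof.* The condition $l<l_*$ is necessary by Theorem 1. Suppose that $l_\beta\le l<l_*$. Then $\beta>1/2$, and $|P_1(\omega_0)|=l_\beta$ for some $\omega_0>0$. In the plane $H=\mathbb C$, take $K=\{0\}$, $F=\mu I$ and $c(x)=P_1(\omega_0)x$. Then $x(t)=e^{i\omega_0t}$ solves (1.5). This proves necessity in (a).

For sufficiency, take $\kappa=\lambda\nu$ and $\rho=\kappa\sqrt{1-l_*^2}$. Note that

$$\Phi(\omega)\le1+\frac mb\,\psi\Big(\frac\omega b\Big),\qquad \psi(t)=\frac{\sqrt{1+t^2}}{1+dt^2}\le\max\Big\{1,\frac1{2d}\Big\}. \tag{3.2}$$

In (a), let $a=1$ and $b=\kappa$ with $\kappa$ small, so that $d\ge\frac12-\beta\kappa>0$. Condition (3.1) reads

$$l^2+(1-l_*^2)(\kappa\Phi)^2<|P_1|^2.$$

Since $P_1(0)=1$ and $l<l_*$, there is $\omega_1>0$ with $\min_{|\omega|\le\omega_1}|P_1|^2>l^2+1-l_*^2$. By (3.2), $\sup_\omega\kappa\Phi\le1+o(1)$ as $\kappa\to0$. So the condition holds on $|\omega|\le\omega_1$ for small $\kappa$. On $|\omega|\ge\omega_1$, (3.2) shows that $\kappa\Phi\to0$ uniformly, and the condition follows from $l<l_\beta$.

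In (b), let $a=\max\{1,\kappa\}$ and $b=\min\{1,\kappa\}$. Then $a\le h$ and $d=1-\beta(a+b)\ge1/2$. Therefore $|P_a|\ge a$ and $\Phi\le a/b$. Condition (3.1) follows from

$$(\rho_1/a)^2+(\rho_2/b)^2=l^2+1-l_*^2<1.\qquad∎$$

To find the exact step size for every $\beta$, we need one more multiplier.

**Lemma 5.** *Let $l=0$, $\kappa\ge h$ and $\rho^2<2\kappa h-h^2$. Then all solutions of (2.1) decay exponentially.*

*Proof.* Take $(a,\rho_1)=(\kappa,\rho)$ and $(b,\rho_2)=(1,0)$. Then $Z=0$ and $E=\kappa-h-y$. If $h>1$, Lemma 4 applies with $d=\frac12-\beta$, by (2.5).

Let $h\le1$. Put $m=\kappa-1$, $g=2-h>0$ and $n=m+g>0$. Here $m$ may have either sign. Take

$$M=hn+im\omega,\qquad A=\frac{hg^2+gm^2+hn^2+2m^2y}{2n},\qquad B=0.$$

Comparing coefficients in $y$, one checks that

$$A-\frac{gm}nE=hn-m(1-y),\qquad A+\frac{g^2}nE=n+(m-g)y.$$

Since $P_a=E+h+i\omega$, these identities give the imaginary and the real part of

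$$R=ES,\qquad S=A-\frac{hg^2}n+i\omega\frac{gm}n.$$

Moreover, $\omega^2=2hy$ gives

$$A^2-|S|^2=\frac{hg^2(gm^2+hn^2)}{n^2}\ge0.$$

Minimizing (2.4) over $U$ and using (2.5), we get

$$\mathcal H\ge A(|P_a|^2-\rho^2-E^2)\|X\|^2\ge\frac{hn}2(2\kappa h-h^2-\rho^2)\|X\|^2.\qquad∎$$

**Theorem 3.** *Let $\beta,\lambda>0$. If*

$$\beta\lambda(L^2-\mu^2)<\mu, \tag{3.3}$$

*then (1.5) converges exponentially on $\mathcal M(l_0)$ for some $l_0=l_0(\beta,\lambda,\mu,L)>0$. If (3.3) fails, the method has a nonconstant periodic solution for some problem in $\mathcal M(0)$.*

*Proof.* Take $\kappa=h+\lambda\mu$. By (1.1), we may take

$$\rho^2=\kappa^2-2\kappa\lambda\mu+\lambda^2L^2=h^2+\lambda^2(L^2-\mu^2).$$

Since $2\kappa h-h^2=h^2+\lambda\mu/\beta$, condition (3.3) is exactly the hypothesis of Lemma 5. This settles the case $c=0$, with constants independent of $F$ and $\Pi$. An $l$-Lipschitz $c$ changes the right side of (2.1) by at most $2l\|x\|$, so Lemma 1 gives $l_0$.

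If (3.3) fails, put $k=\sqrt{\mu/(\beta\lambda)}\le\sqrt{L^2-\mu^2}$. For $K=H=\mathbb C$ and $F(x)=(\mu-ik)x$, the function $x(t)=e^{i\lambda kt}$ solves (1.5). ∎

Thus, among problems with a fixed set, a linear unconstrained problem in the plane already determines the admissible steps.

*Remark 1.* Theorem 4 of [9] admits $l=0$, $L=10\mu$, $\lambda=1/L$ and $\beta=1/4$, for which (3.3) fails. So that theorem needs a further hypothesis. Its proof uses inequality (4.6) of [9], which holds for gradients but not for all operators satisfying (1.1).

*Remark 2.* Our statements of exponential convergence for (1.5) remain true for continuous positive $\beta(t)$ and $\lambda(t)$ that tend to admissible values $\beta$ and $\lambda$. Indeed, $z=\pi_C(x-\lambda g)$ is also the projection of $z+(\lambda'/\lambda)(x-\lambda g-z)$. Hence

$$\|\pi_C(x-\lambda'g)-z\|\le|1-\lambda'/\lambda|\,\|x-z\|.$$

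The equation is therefore perturbed by $o(1)\|w\|$, and Lemma 1 applies for large $t$.

## 4. METHOD FOR POTENTIAL OPERATORS

The rotation used in Theorem 3 is not a gradient. For potential operators the obstruction is nonlinear. Put

$$S(\beta)=\max\Big\{\frac1\beta,\frac2{\sqrt\beta}\Big\}.$$

**Theorem 4.** *(a) If $\lambda L<S(\beta)$, then (1.5) converges exponentially on $\mathcal P(l_0)$ for some $l_0=l_0(\beta,\lambda,\mu,L)>0$.*

*(b) There is an absolute constant $C_0$ with the following property. If $L\ge C_0\mu$ and $\lambda L\ge C_0S(\beta)$, then (1.5) has a nonconstant periodic solution for some problem in $\mathcal P(0)$ with $H=\mathbb R^4$.*

*Proof of (a).* As in Theorem 3, it is enough to treat $c=0$. For the normalized operator, as for any $L$-Lipschitz gradient of a convex function,

$$\|F(x)-F(z)\|^2\le L\langle F(x)-F(z),x-z\rangle. \tag{4.1}$$

If $\lambda L<1/\beta=2h$, this shows that Lemma 5 applies with $\kappa=h$ and $\rho^2=h^2-(2h-\lambda L)\lambda\mu$.

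Now put $\gamma=\sqrt\beta$ and $\sigma=2/\gamma$, and suppose that $\lambda L<\sigma$. Let $G$ be the transform of $\lambda F(\tilde x)$, so that $\hat u=P_1X$ and $\hat v=P_0X+G$. The map $\lambda F/\sigma$ is proximal, and by (4.1)

$$\langle\lambda F(x),\lambda F(x)/\sigma-x\rangle\le-\varepsilon\|x\|^2,\qquad\varepsilon=(1-\lambda L/\sigma)\lambda\mu>0.$$

Repeat the proof of Lemma 3(a) for this map, with $z=\tilde x$. It now applies on the whole line, with no boundary terms. For every multiplier $Q$ with $Q(0)=1$ it gives

$$\int\operatorname{Re}\langle Q(G/\sigma-X),G\rangle\,d\omega\le-\varepsilon\int\|X\|^2d\omega.$$

Add the inequality of Lemma 3(a). Estimate (2.2) follows if the sum of the integrands,

$$\operatorname{Re}(MP_1\bar P_0)\|X\|^2+\operatorname{Re}\langle(MP_1-Q)X,G\rangle+\frac{\operatorname{Re}Q}\sigma\|G\|^2, \tag{4.2}$$

is nonnegative. With $s=i\omega$, $k=\sqrt{2\gamma}$ and $\alpha=\gamma-1$, take

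$$M=1+k^2\alpha s,\qquad Q=1+(1+k^2\alpha-k\alpha)s-k^2\alpha^2s^2.$$

Then $\operatorname{Re}Q=|1+k\alpha s|^2$, $\operatorname{Re}(MP_1\bar P_0)=\omega^2|\alpha+\beta s|^2$ and $4/\sigma=k^2$. Hence

$$\begin{aligned}\frac4\sigma\operatorname{Re}Q\,\operatorname{Re}(MP_1\bar P_0)&=\omega^2\big|k\alpha+\gamma(k\gamma+2\alpha^2)s+k^2\alpha\beta s^2\big|^2,\\ |MP_1-Q|^2&=\omega^2\big|k\alpha+\gamma(2\gamma^2-\gamma)s+k^2\alpha\beta s^2\big|^2.\end{aligned}$$

Only the imaginary parts inside the moduli differ. So (4.2) is nonnegative provided that $|2\gamma^2-\gamma|\le k\gamma+2\alpha^2$. This holds because

$$k\gamma+2\alpha^2-(2\gamma^2-\gamma)=\tfrac12(k+1)(k-2)^2\ge0,$$

$$k\gamma+2\alpha^2+(2\gamma^2-\gamma)=k\gamma+4\gamma^2-5\gamma+2>0.$$

Lemma 2 completes the proof. ∎

We construct the periodic solution of (b) for methods of any order. Identify $\mathbb R^4$ with $\mathbb C^2$ and put

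$$U_\phi(v_1,v_2)=(e^{i\phi}v_1,e^{2i\phi}v_2),\qquad K(v)=\operatorname{conv}\{U_\phi v:\phi\in\mathbb R\}.$$

The set $K(v)$ is compact, convex and invariant under all $U_\phi$.

**Lemma 6.** *Let $v,z\in\mathbb C^2$, and write $z_j\bar v_j=A_j+iB_j$ with real $A_j,B_j$. If $B_1+2B_2=0$, $A_1\ge|B_1|$ and $A_2\ge0$, then $\pi_{K(v)}(v+z)=v$.*

*Proof.* For every $\phi$,

$$\begin{aligned}\langle z,v-U_\phi v\rangle&=\sum_{j=1}^2\big(A_j(1-\cos j\phi)-B_j\sin j\phi\big)\\&=(1-\cos\phi)(A_1-B_1\sin\phi)+A_2(1-\cos2\phi)\ge0.\qquad∎\end{aligned}$$

For the method (1.4), put

$$\Sigma=\max\{1,\lambda L\},\qquad q(s)=\frac{p(s)-1+\Sigma}\Sigma=\prod_k(1+\tau_ks),\qquad\tau=\Big(\sum_k|\tau_k|^2\Big)^{1/2}. \tag{4.3}$$

**Lemma 7.** *There is an absolute constant $\varepsilon_0\in(0,1/4)$ with the following property. Suppose that $\operatorname{Re}\tau_k>0$ for all $k$, and that*

$$\mu\le\varepsilon_0L,\qquad p'(0)\le\varepsilon_0\lambda L\,\tau.$$

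*Then (1.4) has a nonconstant periodic solution for some problem in $\mathcal P(0)$ with $H=\mathbb R^4$.*

*Proof.* All constants in this proof are absolute. Rescale time so that $\tau=1$, and write $\sigma=\lambda L$. Then

$$\varepsilon:=\sum_k\operatorname{Re}\tau_k=p'(0)/\Sigma\le\varepsilon_0\sigma/\Sigma\le\varepsilon_0.$$

*Choice of the frequency.* We have $\sum|\tau_k|^3\le1$ and $\sum\tau_k^2=-1+2\sum(\operatorname{Re}\tau_k)^2=-1+O(\varepsilon^2)$. For $0\le\omega\le1/2$, it follows that

$$\log|q(i\omega)|=-\frac{\omega^2}2+O(\omega^3+\varepsilon^2\omega^2),\qquad 0<\frac d{d\omega}\arg q(i\omega)=\sum_k\frac{\operatorname{Re}\tau_k}{|1+i\omega\tau_k|^2}\le4\varepsilon.$$

Hence $1-\operatorname{Re}q(i\omega)=\omega^2/2+O(\omega^3+\varepsilon^2\omega^2)$ and $\operatorname{Im}q(i\omega)=O(\varepsilon\omega)$. So there is an absolute $\delta_1\in(0,1/20]$ such that, for $0<\varepsilon,\delta\le\delta_1$ and $\omega=\sqrt{2\delta}$, the numbers $\zeta_j=1-q(ij\omega)$ satisfy

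$$\delta/2\le\operatorname{Re}\zeta_1\le2\delta,\qquad3\delta\le\operatorname{Re}\zeta_2\le5\delta,\qquad|\operatorname{Im}\zeta_j|\le\varepsilon.$$

We require $\varepsilon_0\le\delta_1$ and set

$$(\delta,\xi)=\Big(\delta_1,\frac{3\sigma}4\Big)\ \text{ if }\sigma\ge\frac4{\delta_1},\qquad(\delta,\xi)=\Big(\frac{\delta_1}{40},\frac{\delta_1\sigma}{160}\Big)\ \text{ otherwise}.$$

For $j=1,2$, write $p(ij\omega)=1-\Sigma\zeta_j=a_j+ib_j$ and $n_j=1-\xi-a_j$. In the first case, $a_j\in[-\sigma/4,-\delta\sigma/4]$ and $n_j\in[-3\sigma/4,-\sigma/2]$. In the second, $\delta\Sigma\le1/10$, $a_j\in[1/2,1]$ and $n_j\in[\delta\Sigma/4,1/2]$. In both cases

$$a_jn_j\ge\frac{\delta^2\Sigma^2}{16},\quad|a_j|\le\Sigma,\quad a_1-a_2\ge\delta\Sigma,\quad|b_j|\le\varepsilon_0\sigma,\quad\frac{\delta\sigma}4\le\xi\le\frac{3\sigma}4. \tag{4.4}$$

Define

$$\eta_1=-\eta_2=-\frac{(1-\xi)(b_1+b_2)}{a_1-a_2}. \tag{4.5}$$

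Since $|1-\xi|\le\Sigma$, we have $|\eta_j|\le2\varepsilon_0\sigma/\delta$. For small $\varepsilon_0$, the numbers $\theta_j=3\eta_j/\xi$ therefore satisfy $|\theta_j|\le3/8$.

*The function.* Let $x^0=(\sqrt2,1)$, $v_j=\frac12(1-i\theta_j)x_j^0$ and $z=x^0-v$. Then $z_j\bar v_j=\frac14(1+i\theta_j)^2|x_j^0|^2$. Since $\theta_1+\theta_2=0$ and $1-\theta_j^2\ge2|\theta_j|$, Lemma 6 gives $\pi_{K(v)}(x^0)=v$. Put

$$f(x)=\frac\xi{3\lambda}\Big(\|x\|^2+\operatorname{dist}^2(x,K(v))\Big).$$

The gradient of $f$ is Lipschitz with constant $4\xi/(3\lambda)\le L$. It is strongly monotone with constant $2\xi/(3\lambda)\ge\delta L/6$, which is at least $\mu$ for small $\varepsilon_0$. The components of $\lambda\nabla f(x^0)$ are $(\xi+i\eta_j)x_j^0$.

*The set.* Let $y_j=p(ij\omega)x_j^0$ and $z'=x^0-\lambda\nabla f(x^0)-y$. Then

$$\frac{z_j'\bar y_j}{|x_j^0|^2}=a_jn_j-b_j(b_j+\eta_j)-i\big((1-\xi)b_j+\eta_ja_j\big).$$

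As $|x_1^0|^2=2|x_2^0|^2$, the condition $B_1+2B_2=0$ of Lemma 6 follows from (4.5). By (4.4), the real parts above are at least $(\delta^2/16-O(\varepsilon_0^2))\Sigma^2$, and the imaginary parts are $O(\varepsilon_0\Sigma^2)$. For small $\varepsilon_0$, Lemma 6 thus gives

$$\pi_K(x^0-\lambda\nabla f(x^0))=y,\qquad K=K(y).$$

Both $f$ and $K$ are invariant under $U_\phi$. Therefore $x(t)=U_{\omega t}x^0$ satisfies

$$p(d/dt)\,x(t)=U_{\omega t}y=\pi_K\big(x(t)-\lambda\nabla f(x(t))\big).\qquad∎$$

*Proof of Theorem 4(b).* For $p(s)=1+s+\beta s^2$ we have $\operatorname{Re}\tau_k>0$, $p'(0)=1$ and $\tau^2\ge|\tau_1\tau_2|=\beta/\Sigma$. So Lemma 7 applies if $\mu\le\varepsilon_0L$ and $\beta\min\{\lambda L,(\lambda L)^2\}\ge\varepsilon_0^{-2}$. Both conditions hold with $C_0=\varepsilon_0^{-2}$. ∎

## 5. GRADIENT-TYPE METHODS OF ARBITRARY ORDER

A change of the unit of time multiplies the rate of a continuous method by an arbitrary factor. Rates can therefore be compared only after a normalization (cf. [11]). Let $\Omega$ be the smallest modulus of a root of the polynomial $q$ in (4.3). These roots are the characteristic roots of (1.4) on one of the simplest problems of $\mathcal P(0)$: the problem with $K=\{0\}$ if $\lambda L\le1$, and the problem with $K=\mathbb R$, $f(x)=Lx^2/2$ otherwise.

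We measure a rate $r$ by the ratio $r/\Omega$, which does not depend on the unit of time. Using the largest modulus, or the geometric mean of the moduli, would only make this ratio smaller.

Without constraints, inertia improves the ratio. For (1.5) with $K=H$, $F=\nabla f$, $\lambda=1/L$ and $\beta=L/(4\mu)$, the known estimate for the heavy ball [17] gives $\|x(t)-x_*\|=O(e^{-\mu t/L})$. Here $\Omega=2\sqrt{\mu/L}$, so $r/\Omega=\frac12\sqrt{\mu/L}$.

With constraints, consider first $p(s)=1+s$ and $\lambda=2/(L+\mu)$ on $\mathcal P(l)$, where $l\le l_*/2$. The method is $x'=T(x)-x$, with the contraction $T$ from the proof of Theorem 1. It has the rate $r=1-\sqrt{1-l_*^2+l^2}\ge3\mu/(8L)$, and $\Omega<2$. Thus

$$\frac r\Omega\ge\frac3{16}\,\frac\mu L. \tag{5.1}$$

Now let $p$ and $\lambda$ be arbitrary. Suppose that $r>0$ and that

$$\|x(t)-x_*\|=O(e^{-rt}) \tag{5.2}$$

for every solution of (1.4) and every problem in $\mathcal P(0)$ with $\dim H\le4$. The constant in (5.2) may depend on the problem and on the solution. All roots of $q$ then have real part at most $-r$. Hence $\operatorname{Re}\tau_k>0$ and $r\le\Omega$. If $\mu>\varepsilon_0L$, this already gives $r/\Omega\le\mu/(\varepsilon_0L)$.

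Let $\mu\le\varepsilon_0L$. Since (5.2) excludes nonconstant periodic solutions, Lemma 7 gives

$$p'(0)>\varepsilon_0\lambda L\,\tau\ge\varepsilon_0\lambda L/\Omega. \tag{5.3}$$

To bound $p'(0)$ from above, apply (5.2) to $K=\mathbb R$, $f(x)=\mu x^2/2$, and write

$$\frac{p(s)-1+\lambda\mu}{\lambda\mu}=\prod_k(1+\theta_ks),\qquad\Theta=\sum_k\theta_k=\frac{p'(0)}{\lambda\mu}.$$

The roots $-1/\theta_k$ have real part at most $-r$, that is, $\operatorname{Re}\theta_k\ge r|\theta_k|^2$. So $|\theta_k|\le1/r$ and $\sum|\theta_k|^2\le\Theta/r$.

Assume that $r\Theta>25$. On the disc $|z|\le5$, the function $g(z)=\sum_k\log(1+\theta_kz/\Theta)$ is then holomorphic, and

$$|g(z)-z|\le\frac{25}{\Theta^2}\sum_k|\theta_k|^2\le\frac{25}{r\Theta}<1.$$

By Rouché's theorem, $g(z)=1+i\pi$ at some point of the disc $|z-1-i\pi|<1$. The number $s=z/\Theta$ has positive real part and satisfies

$$p(s)-1+(1+e)\lambda\mu=0.$$

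So (1.4) has an unbounded solution for $K=\mathbb R$ and $f(x)=(1+e)\mu x^2/2$. This problem belongs to $\mathcal P(0)$, because $L\ge4\mu$, and we have a contradiction with (5.2). Therefore $r\Theta\le25$, and (5.3) yields

$$r\le\frac{25\lambda\mu}{p'(0)}\le\frac{25}{\varepsilon_0}\,\frac\mu L\,\Omega.$$

This establishes our last result, with $C_1=25/\varepsilon_0$.

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Let (1.4) be a method of any order, with constant coefficients and any step $\lambda>0$. Suppose that all its solutions satisfy (5.2) on all problems of $\mathcal P(0)$ of dimension at most four. Then*

$$\frac r\Omega\le C_1\,\frac\mu L.$$

*Consequently, by (5.1), on each class $\mathcal P(l)$ with $l\le\sqrt{\mu L}/(L+\mu)$, the first-order method has the best normalized worst-case rate among all methods (1.4), up to an absolute factor.*
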